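\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{When Is Embedding Training Forward Stable? Backward Error, Random Seeds and a Dichotomy for Weighted Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vector embeddings are trained on non-convex objectives, for which the usual stability bounds grow exponentially with training time. Yin observed that trained embeddings are nevertheless stable under the Pairwise Inner Product (PIP) loss. We determine when this is guaranteed, for gradient flow on symmetric weighted least-squares factorization, with two runs sharing a Gaussian initialization. For unit weights, we prove that the expected PIP distance at time $t$ is at most $15+30\Lambda t$ times the Frobenius distance between the two inputs, where $\Lambda\ge0$ bounds their eigenvalues from above. This is the linear rate of convex optimization. It needs no eigengap, and it holds for every vocabulary size, dimensionality and initialization scale. Conversely, fix any positive weights and any dimensionality below the vocabulary size. In the worst case over bounded inputs and initialization scales, the linear rate holds if and only if all weights are equal, and outside one explicit family of weights the sensitivity is exponential. The upper bound rests on a backward stability theorem: a unit-weight run with small multiplicative errors is close to an exact run from a nearby initialization. As a consequence the linear rate extends, up to a small additive error, to stochastic gradient descent with polynomially small steps and initialization, with or without separate context vectors.
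\end{abstract}

\section{Introduction}

Embeddings such as Word2Vec \citep{mikolov} and GloVe \citep{glove} are retrained whenever their corpus changes, and every model built on them inherits the result. Small changes of the corpus can alter nearest neighbors \citep{antoniak} and downstream predictions \citep{lesz}. It is therefore useful to know how much a training algorithm amplifies a change of its input.

\citet{yin} posed this as a question of forward stability. He argued that the change of output should be measured by the PIP loss, the distance between Gram matrices, which \citet{yinshen} also used to select the dimensionality. In his experiments on Text8, both Word2Vec and GloVe were stable in this sense. The accompanying theory does not explain this. It concerns the exact truncated SVD, and its bounds contain inverse eigengaps. General optimization theory does not explain it either, since nearby trajectories separate exponentially fast at a saddle point.

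We study the training dynamics directly, for weighted least-squares objectives, and answer the following questions.
\begin{enumerate}
\item \emph{What do errors made during training do to the embedding?} With equal weights, small multiplicative errors act like an error of the same total size in the initialization (Theorem \ref{thm:backward}).
\item \emph{Can non-convex training be as stable as convex training?} With equal weights and a shared Gaussian initialization, the expected sensitivity grows linearly in time, with universal constants (Theorem \ref{thm:forward}).
\item \emph{Which weights have this property?} When the dimensionality is below the vocabulary size, only equal weights have it for all bounded inputs and all initialization scales. Almost every other choice is exponentially sensitive in the worst case (Theorem \ref{thm:main}).
\item \emph{Does stability survive discretization and sampling noise?} With equal weights it does, once the step size and the initialization are polynomially small (Theorem \ref{thm:sgd}).
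\end{enumerate}

Section \ref{sec:background} gives the background and earlier work. Section \ref{sec:backward} proves backward stability, and Section \ref{sec:forward} turns it into forward stability by integral geometry. Section \ref{sec:dichotomy} proves the dichotomy. Section \ref{sec:consequences} draws consequences for practical training. The longer technical proofs are in the appendix.

\subsection{Definitions and Notations}

The vocabulary has $n$ tokens. An embedding of dimensionality $k$ is a matrix $E\in\R^{n\times k}$ with rows $v_i$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm, $|\cdot|$ for the length of a vector, and $\circ$ for the entrywise product. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order.

\begin{itemize}
\item \textbf{PIP Distance.} The PIP matrix of $E$ is $X=EE^T$. The PIP distance between $E$ and $\tilde E$ is $\|EE^T-\tilde E\tilde E^T\|$.

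\item \textbf{Training.} The input is a symmetric matrix $M$, possibly indefinite. The weights form a symmetric matrix $W$ with entries $w_{ij}>0$. Training is the gradient flow
\begin{equation}\label{eq:flow}
E'=\big(W\circ(M-EE^T)\big)E
\qquad\text{of}\qquad
\mathcal L(E)=\frac14\sum_{i,j}w_{ij}\big(M_{ij}-\langle v_i,v_j\rangle\big)^2 .
\end{equation}
It exists for all $t\ge0$, since $\mathcal L$ has bounded sublevel sets. We write $X_t(M,E_0)$ for the PIP matrix at time $t$ when $E(0)=E_0$.

\item \textbf{Seed.} The seed $G\in\R^{n\times k}$ has independent standard Gaussian entries, and the initialization at scale $\sigma>0$ is $\sigma G$. Runs that are compared share their seed. Some such coupling is needed. For $M=I$ and unit weights, training converges to the projection onto the column space of $G$, so independent seeds disagree on identical inputs when $k<n$.

\item \textbf{Condition Number of Training.} This is
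\[
\kappa_{W,k}(t)=\sup_{\sigma>0}\ \sup_{\substack{M\ne\tilde M\\ \|M\|_2,\|\tilde M\|_2\le1}}
\frac{\EE\|X_t(M,\sigma G)-X_t(\tilde M,\sigma G)\|}{\|M-\tilde M\|}.
\]
The bound on the inputs only fixes the unit of time, because for $a>0$
\begin{equation}\label{eq:scale}
X_t(aM,\sqrt a\,E_0)=aX_{at}(M,E_0).
\end{equation}
In particular $\kappa_{W,k}$ is non-decreasing.
\end{itemize}

\section{Embedding Training and Weighted Matrix Factorization}\label{sec:background}

\subsection{Weighted Objectives}

The objective in \eqref{eq:flow} has the form of GloVe's, with word and context vectors tied and biases omitted. It also arises when the skip-gram loss is expanded to second order in the inner products. \citet{karkada} study this expansion, make the weights constant by reweighting the data, and find that the resulting dynamics closely resemble those of Word2Vec. \citet{srebro} showed that weights of rank one reduce to the SVD, while other weights can create spurious local minima. Our dichotomy is a different one, since it concerns trajectories. Unequal weights of rank one fall on its unstable side.

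\subsection{Earlier Work on Stability}

\citet{hrs} proved that the sensitivity of gradient methods grows linearly in the sum of the step sizes for smooth convex losses. Without convexity, their argument gives exponential growth. Better bounds are known under a Polyak--{\L}ojasiewicz condition \citep{charles}, and for networks so wide that their negative curvature is small \citep{richards}. The flow \eqref{eq:flow} has saddle points with negative curvature of order $\lambda_1(M)$, so neither result applies. \citet{elkabetz} bound the distance between gradient descent and gradient flow by an exponential of the accumulated negative curvature.

For matrix factorization, the literature mostly studies convergence. \citet{stoger} and \citet{li} treat small initialization, \citet{chen} treat large initialization, and \citet{mohammadi} study the equilibria of the flow. Closest to our use of perturbed flows is \citet{wind}, who shows that recovery of a low-rank target tolerates perturbations. These works compare a run with a target or a limit. We compare two runs, at any time and for arbitrary spectra.

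For spectral methods, the bound of \citet{dk} needs an eigengap. \citet{drineas} show that the \emph{error} of a low-rank approximation is stable without one. \citet{woodruff} design online algorithms whose outputs change little along a stream.

\subsection{A Closed Form for Equal Weights}

Equal weights can be taken to be $1$ by rescaling time. We do so from here to the end of Section \ref{sec:forward}. The PIP matrix then solves a Riccati equation, whose solution is classical \citep{yan}. For $H\in\R^{n\times k}$ define
\[
P(H)=H(I+H^TH)^{-1}H^T .
\]
This is the upper left block of the orthogonal projection onto the column space of $\binom HI$, so $0\preceq P(H)\preceq I$.

\begin{lemma}\label{lem:riccati}
Let $A(s)$ be piecewise continuous and not necessarily symmetric. Let $\Phi'=A\Phi$ with $\Phi(0)=I$. If $E'=(A-EE^T)E$ and $E(0)=E_0$, then
\begin{equation}\label{eq:riccati}
E(t)E(t)^T=\Phi(t)E_0\Big(I+2E_0^T\!\int_0^t\Phi^T\Phi\,ds\;E_0\Big)^{-1}E_0^T\Phi(t)^T .
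\end{equation}
In particular, with $K_t=2\int_0^te^{2sM}ds$ and $B_t=e^{tM}K_t^{-1/2}$,
\begin{equation}\label{eq:closed}
X_t(M,E_0)=B_t\,P(K_t^{1/2}E_0)\,B_t,\qquad
\|B_t\|_2^2\le\beta_t:=\max(\lambda_1(M),0)+\frac1{2t}.
\end{equation}
\end{lemma}
\begin{proof}
Both sides of \eqref{eq:riccati} solve $X'=AX+XA^T-2X^2$ with the same initial value. The eigenvalues of $B_t^2$ are $\lambda_i/(1-e^{-2t\lambda_i})$, and $x/(1-e^{-x})\le1+\max(x,0)$.
\end{proof}

\section{Backward Stability: Moving Errors into the Initialization}\label{sec:backward}

Consider a run with multiplicative errors,
\begin{equation}\label{eq:perturbed}
\tilde E'=\big(M+\Delta(s)-\tilde E\tilde E^T\big)\tilde E,\qquad\tilde E(0)=E_0,\qquad\tilde X_s=\tilde E(s)\tilde E(s)^T .
\end{equation}
Here $\Delta$ is any piecewise continuous function with values in $\R^{n\times n}$. A constant symmetric $\Delta$ is a change of input. Section \ref{sec:consequences} puts discretization and sampling noise in the same form.

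\begin{theorem}[backward stability]\label{thm:backward}
Assume unit weights and $\varepsilon:=\int_0^t\|\Delta(s)\|\,ds\le1/10$. There is a matrix $\Gamma$ with $\|\Gamma\|\le\frac54\varepsilon$, depending only on $M$, $\Delta$ and $t$, with the following property. For every $k$, every $E_0$ and every $s\le t$, the exact run $X^\circ_s=X_s(M,(I+\Gamma)E_0)$ satisfies
\[
\|\tilde X_s-X^\circ_s\|\le7\varepsilon\,\|X^\circ_s\|_2,\qquad
\lambda_i(\tilde X_s)\ge\tfrac12\lambda_i(X^\circ_s)\quad\text{for all }i .
\]
\end{theorem}

The proof integrates decaying components of the error forward in time and growing components backward. This device is due to \citet{levinson}.

\begin{proof}
Work in an eigenbasis of $M$. Put $s_{ij}=0$ if $\lambda_i\le\lambda_j$ and $s_{ij}=t$ otherwise, and consider the equation
\[
\Omega_{ij}(s)=\int_{s_{ij}}^se^{(\lambda_i-\lambda_j)(s-u)}\big[\Delta(u)(I+\Omega(u))\big]_{ij}\,du .
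\]
Every exponential here is at most $1$. Give continuous matrix functions on $[0,t]$ the norm $\|\Omega\|_*=(\sum_{i,j}\sup_s\Omega_{ij}(s)^2)^{1/2}$, which is submultiplicative. By Minkowski's inequality, the right side has norm at most $\varepsilon(1+\|\Omega\|_*)$ and is $\varepsilon$-Lipschitz in $\Omega$. So there is a solution with $\omega:=\|\Omega\|_*\le\frac{10}9\varepsilon$.

This solution satisfies $\Omega'=M\Omega-\Omega M+\Delta(I+\Omega)$. Hence the propagator of $M+\Delta$ is
\[
\Phi(s)=(I+\Omega(s))\,e^{sM}(I+\Gamma),\qquad I+\Gamma:=(I+\Omega(0))^{-1},
\]
and $\|\Gamma\|\le\omega/(1-\omega)\le\frac54\varepsilon$.

Let $N=\Omega+\Omega^T+\Omega^T\Omega$, so that $\|N\|_*\le\mu:=2\omega+\omega^2\le2.35\varepsilon$. For $s>0$ define
\[
\bar N=K_s^{-1/2}\Big(2\int_0^se^{uM}N(u)e^{uM}du\Big)K_s^{-1/2}.
\]
By Cauchy--Schwarz $|\bar N_{ij}|\le\sup_u|N_{ij}(u)|$, so $\|\bar N\|\le\mu$. Put $H=K_s^{1/2}(I+\Gamma)E_0$, $P=P(H)$ and $\tilde P=H(I+H^T(I+\bar N)H)^{-1}H^T$. Lemma \ref{lem:riccati} gives
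\[
X^\circ_s=B_sPB_s,\qquad\tilde X_s=(I+\Omega(s))\,B_s\tilde PB_s\,(I+\Omega(s))^T .
\]
We have $P/(1+\mu)\preceq\tilde P\preceq P/(1-\mu)$. The eigenvalue bound follows, since $(1-\omega)^2/(1+\mu)\ge1/2$.

Next, $\tilde P-P=-\tilde P\bar NP$, while $\|PB_s\|_2^2\le\|X^\circ_s\|_2$ and $\|B_s\tilde P\|_2^2\le\|X^\circ_s\|_2/(1-\mu)^2$. Thus
\[
\|B_s\tilde PB_s-X_s^\circ\|\le\frac\mu{1-\mu}\|X^\circ_s\|_2,\qquad
\|\tilde X_s-B_s\tilde PB_s\|\le\mu\|B_s\tilde PB_s\|_2\le\frac\mu{1-\mu}\|X^\circ_s\|_2 .
\]
Finally $2\mu/(1-\mu)\le7\varepsilon$. The case $s=0$ follows by continuity.
\end{proof}

\section{Forward Stability: Averaging over the Seed}\label{sec:forward}

It remains to bound the effect of replacing $G$ by $(I+\Gamma)G$. For a bad seed this effect is exponentially large, because the matrix $K_t$ in \eqref{eq:closed} can be exponentially ill-conditioned. The next lemma shows that on average the conditioning plays no role, and neither do $n$ and $k$.

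\begin{lemma}\label{lem:mean}
For all $n$ and $k$, every invertible $D\in\R^{n\times n}$ and every fixed $\Gamma$ with $\|\Gamma\|<1$,
\[
\EE\big\|P(D(I+\Gamma)G)-P(DG)\big\|\le\frac{16\|\Gamma\|}{1-\|\Gamma\|}.
\]
\end{lemma}

The reason is geometric. Rotating $G$ in one plane moves the column space of $DG$ along a conic. By Crofton's formula, this conic has bounded length whatever $D$ is. The main work is to combine all planes without losing a factor that depends on the dimension. \citet{kane} used rotations and zero counting in a similar way for polynomial threshold functions. The image of one random vector under a matrix exponential was studied by \citet{carmon}.

The second lemma costs a polynomial factor, but lets $\Gamma$ depend on the seed. It uses the graph coordinates familiar from the power method \citep{hardtprice}.

\begin{lemma}\label{lem:worst}
Let $k\le n$ and $D=\diag(d_i)$ with $d_1\ge\dots\ge d_n>0$. Suppose the top $k\times k$ block $G_1$ of $G$ is invertible, and let $\chi=\|G\|_2\|G_1^{-1}\|_2$. If $\|\Gamma\|_2\le1/(8\chi^2)$, then
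\[
\|P(D(I+\Gamma)G)-P(DG)\|_2\le4\chi^2\|\Gamma\|_2 .
\]
\end{lemma}

Both lemmas are proved in the appendix.

\begin{theorem}[forward stability]\label{thm:forward}
Assume unit weights, and let $\sigma,t>0$.
\begin{enumerate}
\item For all $n$ and $k$ and all symmetric $M,\tilde M$, with $\Lambda=\max(0,\lambda_1(M),\lambda_1(\tilde M))$,
\[
\EE\|X_t(M,\sigma G)-X_t(\tilde M,\sigma G)\|\le(15+30\Lambda t)\,\|M-\tilde M\| .
\]
\item Let $k\le n$, and compute $\chi$ in an ordered eigenbasis of $M$. Every run \eqref{eq:perturbed} from $\sigma G$ with $\varepsilon=\int_0^t\|\Delta\|\,ds\le1/(10\chi^2)$ satisfies
\[
\|\tilde X_t-X_t(M,\sigma G)\|_2\le12\chi^2\beta_t\,\varepsilon .
\]
Here $\Delta$ may depend on $G$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:backward} and \eqref{eq:closed} with $D=\sigma K_t^{1/2}$. In either norm, the distance from $\tilde X_t$ to $X_t(M,\sigma G)$ is at most $7\varepsilon\beta_t$ plus $\beta_t$ times the distance from $P(D(I+\Gamma)G)$ to $P(DG)$. The eigenvalues of $D$ are ordered like those of $M$, so Lemma \ref{lem:worst} gives part 2.

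For part 1 take $\Delta=\tilde M-M$, and first assume $\varepsilon=t\|\Delta\|\le1/10$. Then $\Gamma$ is deterministic and $\|\Gamma\|\le1/8$. By Lemma \ref{lem:mean}, the expected distance is at most
\[
\Big(7+16\cdot\frac54\cdot\frac87\Big)\varepsilon\beta_t\le30\Big(\Lambda t+\frac12\Big)\|\Delta\| .
\]
In general, cut the segment from $M$ to $\tilde M$ into short pieces and add the bounds. By convexity, $\lambda_1\le\Lambda$ on the whole segment.
\end{proof}

\section{The Dichotomy: Which Weights Are Stable}\label{sec:dichotomy}

\begin{theorem}[Main theorem]\label{thm:main}
Let $1\le k<n$, and let $W$ be symmetric with positive entries.
\begin{enumerate}
\item If all weights equal $w$, then $\kappa_{W,k}(t)\le15+30wt$ for all $t$. Moreover $\liminf_{t\to\infty}\kappa_{W,k}(t)/(wt)$ is at least a positive universal constant.
\item If $w_{ij}\ne\max(w_{ii},w_{jj})$ for some $i\ne j$, then $\kappa_{W,k}(t)\ge e^{ct}$ for all large $t$.
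\item In the remaining case, $\kappa_{W,k}(t)\ge c\,(t/\log t)^{3/2}$ for all large $t$.
\end{enumerate}
Here $c>0$ depends on $n$, $k$ and $W$. In particular, $\kappa_{W,k}(t)=O(t)$ if and only if all weights are equal.
\end{theorem}

The examples in parts 2 and 3 use a small initialization, with $t$ a constant multiple of $\log(1/\sigma)$. This is the time scale on which training leaves the origin. The instability does not come from rare seeds. In part 2, inputs at distance $e^{-ct}$ produce runs that reach a constant PIP distance, at some time up to $t$, with probability at least $0.9$.

\subsection{Reduction to Two Tokens}

A run from a small initialization first aligns with the top eigenvector of $W\circ M$ and forgets its seed \citep{li,stoger}. With unequal weights, we can aim this eigenvector at a saddle point. Two tokens are enough for this, and $k-1$ further tokens occupy the other dimensions.

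For $0<b\le1/4$ and an angle $\psi$, define $M_{b,\psi}$ by
\[
W\circ M_{b,\psi}=A_{b,\psi}\oplus hI_{k-1}\oplus0,\qquad
A_{b,\psi}=I_2+b\begin{pmatrix}\cos2\psi&\sin2\psi\\ \sin2\psi&-\cos2\psi\end{pmatrix},
\]
where $h$ is a constant. Let
\[
q(\phi)=w_{11}\cos^4\phi+2w_{12}\cos^2\phi\sin^2\phi+w_{22}\sin^4\phi .
\]

\begin{lemma}\label{lem:reduce}
Fix $1\le k<n$, the weights $W$ and an angle $\phi_*$. There are $h>0$ and a bounded set of seeds of probability at least $0.95$ on which the following holds for all small $\sigma$. For all $t\ge0$, the upper left $2\times2$ block of $X_t(M_{b,\psi},\sigma G)$ is $xx^T+O(\sigma)$, where $x=\sqrt\rho\,(\cos\phi,\sin\phi)^T$ and
\begin{align}
\rho'&=2\rho\,\big(1+b\cos2(\phi-\psi)-\rho\,q(\phi)+O(\sigma)\big),\label{eq:rho}\\
\phi'&=-b\sin2(\phi-\psi)-\tfrac14\rho\,q'(\phi)+O(\sigma).\label{eq:phi}
\end{align}
Initially $c\sigma^2\le\rho(0)\le C\sigma^2$ and $|\phi(0)-\phi_*|\le\pi/2-c$. All constants are independent of $\sigma$, $t$, $b$, $\psi$ and the seed in this set.
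\end{lemma}

The proof is in the appendix.

\subsection{Proof of the Main Theorem}

\begin{proof}
\emph{Part 1.} The upper bound is Theorem \ref{thm:forward}. For the lower bound let $w=1$ and $\sigma^2=e^{-t}/k$. Compare the inputs $\lambda e_1e_1^T$ with $\lambda=\frac12$ and $\lambda=\frac12+\frac1t$. Let $u=|G^Te_1|^2/k$. By \eqref{eq:riccati}, the $(1,1)$ entry of $X_t$ tends to $au/(1+2au)$ as $t\to\infty$, with $a=1$ and $a=e^2$ respectively. Since $\EE u=1$ and $\EE u^2\le3$, we have $u\in[1/4,8]$ with probability at least $1/16$. Fatou's lemma gives the claim.

\emph{Preparation for parts 2 and 3.} If $W$ is not constant, some principal $2\times2$ block is not constant. Relabel the tokens so that $w_{11}\ge w_{22}$, with $w_{12}\ne w_{11}$ in part 2 and $w_{12}=w_{11}>w_{22}$ in part 3. Put $T=\log(1/\sigma)$, and let $\sigma$ be small.

By \eqref{eq:rho}, $\rho\le\min(C,C\sigma^2e^{3t})$ at all times. Also $\rho'\ge\rho$ whenever $\rho\le\rho_0:=1/(8\max w_{ij})$. Hence
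\[
\rho\le C\sigma\quad\text{for }t\le T/3,\qquad\rho\ge\rho_0\quad\text{for }t\ge3T .
\]
Our choices below satisfy $\psi\to\phi_*$ and $\sigma/b\to0$ as $\sigma\to0$. For $t\le T/3$, equation \eqref{eq:phi} reads $\phi'=-b\sin2(\phi-\psi)+O(\sigma)$, and $|\phi(0)-\psi|$ is below $\pi/2$ by a fixed margin. So there is a constant $c_1>0$ with
\begin{equation}\label{eq:align}
|\phi(T/3)-\psi|\le2e^{-c_1bT}+C\sigma/b .
\end{equation}
Write $y=\phi-\phi_*$.

\emph{Part 2.} The function $q$ has a non-degenerate local maximum $\phi_*$. If $w_{12}<w_{11}$, take $\phi_*=0$. If $w_{12}>w_{11}$, then $q$ is a strictly concave quadratic in $\cos^2\phi$ with its maximum inside $(0,1)$. Choose $\mu>0$ and $0<y_0\le\pi/4$ so that $-y\,q'(\phi_*+y)\ge\mu y^2$ for $|y|\le y_0$. Set
\[
b=\min(1/4,\ \rho_0\mu/16),\qquad c_2=\tfrac12\min(c_1b,1),\qquad\xi=e^{-c_2T}.
\]
We compare the runs with $\psi=\phi_*\pm\xi$. Their inputs differ by at most $C\xi$.

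Consider the plus run. By \eqref{eq:align}, $y(T/3)\in[\xi/2,2\xi]$. At $y=\xi/2$ we have $y'\ge b\sin\xi-C\sigma>0$, so $y\ge\xi/2$ from then on. For $t\ge3T$ and $y\le y_0$,
\[
y'\ge-2by+\tfrac14\rho_0\mu y-C\sigma\ge by .
\]
So $y$ reaches $y_0$ by time $CT$. In the same way, the minus run has $y\le-\xi/2$ after time $T/3$.

Take the first time after $T/3$ at which one of the runs has $|y|=y_0$. For that run $|y|'\ge0$, so \eqref{eq:phi} forces $C\rho\ge b\sin2(y_0-\xi)-C\sigma$. Thus its $\rho$ is at least a constant. The angle between the two vectors $x$ lies in $[y_0,2y_0]$. Testing against a unit vector orthogonal to the other run's $x$ shows that the PIP distance is at least $\rho\sin^2y_0-C\sigma\ge c$.

Both runs stay in a bounded set, so their speeds are bounded. The distance therefore stays above $c/2$ on a time interval of constant length. By Fubini's theorem, the expected distance is at least $c'/T$ at some deterministic time at most $CT+1$. The inputs have bounded norm, so \eqref{eq:scale} gives $\kappa_{W,k}(C'T)\ge c''e^{c_2T}/T$ for all large $T$.

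\emph{Part 3.} Now $q(\phi)=w_{11}-(w_{11}-w_{22})\sin^4\phi$, and we take $\phi_*=0$. Choose $\mu>0$ with $-\frac14\rho_0q'(y)\ge\mu y^3$ on $[0,\pi/4]$. Set
\[
b=\frac{\log T}{c_1T},\qquad\xi=4\sqrt{b/\mu},
\]
and compare $\psi=0$ with $\psi=\xi$. The inputs differ by at most $Cb\xi=O((\log T/T)^{3/2})$. The right side of \eqref{eq:align} is below $3/T$.

For $\psi=0$, at $|y|=3/T$ we have $|y|'\le-b|y|+C|y|^3+C\sigma<0$. So $|y|\le3/T$ for all $t\ge T/3$.

For $\psi=\xi$, we have $y'>0$ at $y=\xi/2$ as before, and $y'=-b\sin2\xi+O(\sigma)<0$ at $y=\pi/2$. So $y\in[\xi/2,\pi/2]$ for all $t\ge T/3$. For $t\ge3T$ and $y\le\pi/4$,
\[
y'\ge-2by+\mu y^3-C\sigma\ge by ,
\]
because $\mu y^2\ge4b$. Since $b^{-1}\log(2/\xi)=O(T)$, we get $y\in[\pi/4,\pi/2]$ at time $CT$.

At that time the PIP distance between the two runs is at least a constant. Rescaling by \eqref{eq:scale} completes the proof.
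\end{proof}

\section{Consequences and Methodologies}\label{sec:consequences}

\subsection{Stochastic Gradient Descent and Separate Context Vectors}

Practical training takes discrete steps, samples its gradients, and often keeps two sets of vectors. Lemma \ref{lem:riccati} does not solve these algorithms, but backward stability still controls them. We consider two algorithms with unit weights, each run for $m=t/\eta$ steps of size $\eta$.

\begin{itemize}
\item \emph{Tied vectors.} The input $M$ is symmetric, $E_0=\sigma G$, and $E_{j+1}=E_j+\eta(M-E_jE_j^T+\Xi_j)E_j$. The output is $Y=E_mE_m^T$.
\item \emph{Separate vectors.} The input $M\in\R^{n\times n}$ is arbitrary. With $R_j=M-U_jV_j^T+\Xi_j$, the updates are $U_{j+1}=U_j+\eta R_jV_j$ and $V_{j+1}=V_j+\eta R_j^TU_j$. We write $E_j=\frac1{\sqrt2}\binom{U_j}{V_j}$ and start from $E_0=\sigma G$, with a $2n\times k$ seed. The output is $Y=U_mV_m^T$.
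\end{itemize}

We assume that the noise $\Xi_j$ has mean zero given the seed and the past of its run, and that $\|\Xi_j\|\le\nu(1+\|E_j\|_2^2)$. When $\|M\|_2\le1$, sampling one entry uniformly per step satisfies this with $\nu=4n^2$.

\begin{theorem}\label{thm:sgd}
There is a universal constant $C$ with the following property. Let $k\le n$, $t\ge1$, $\nu\ge1$ and $0<\delta\le1/2$. Suppose $\sigma,\eta\le(nt\nu/\delta)^{-C}$, and for separate vectors suppose also $\eta\le\sigma^2$. Run the same algorithm on inputs $M,\tilde M$ of operator norm at most $1$, with the same initialization and possibly different noise. Then for every $\gamma>0$, with probability at least $1-\delta-\gamma$,
\[
\|Y-\tilde Y\|\le\delta+\frac{90\,t}\gamma\,\|M-\tilde M\| .
\]
\end{theorem}

The proof is in the appendix. Taking $\tilde M=M$ shows that the sampling noise hardly affects the output, even when $\lambda_k=\lambda_{k+1}$ and the minimizer is not unique. A Gr\"onwall argument would need a step size exponentially small in $t$ for this conclusion. We have not optimized $C$.

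\subsection{Per-Token Learning Rates}

Give token $i$ the learning rate $\eta_i$ and the initialization scale $\sigma\sqrt{\eta_i}$. The vectors $v_i/\sqrt{\eta_i}$ then follow \eqref{eq:flow} with weights $w_{ij}\eta_i\eta_j$ and input $M_{ij}/\sqrt{\eta_i\eta_j}$. By Theorem \ref{thm:main}, for $k<n$ the linear rate holds exactly when $w_{ij}\eta_i\eta_j$ is constant. So such a rescaling can restore stability if and only if $w_{ij}=p_ip_j$ for some positive $p_i$. The learning rates must then be proportional to $1/p_i$.

\subsection{Finite Corpora}

Let $\hat M$ be the average of $N$ independent symmetric matrices, each with mean $M$ and Frobenius norm at most $1$, independent of the seed. The symmetrized frequency table of $N$ independent token pairs is an example. With unit weights, Theorem \ref{thm:forward} gives
\[
\EE\|X_t(\hat M,\sigma G)-X_t(M,\sigma G)\|\le\frac{15+30t}{\sqrt N}
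\]
for every vocabulary size and dimensionality, with no assumption on eigengaps.

\section{Conclusion}

For gradient flow on symmetric weighted least-squares factorization with $k<n$, we determined which weights make training forward stable at the convex rate. Equal weights do, with universal constants, because errors can be moved into the initialization and a Gaussian initialization absorbs them on average. No other positive weights do.

The lower bounds hold the weights fixed and choose the input and the initialization scale adversarially. They do not say that GloVe is unstable on any particular corpus, and they do not conflict with Yin's measurements. We have not treated bias terms or the exact logistic loss of skip-gram. The exact growth rate in part 3 of Theorem \ref{thm:main} also remains open.

\begin{thebibliography}{99}\small
\bibitem[Antoniak and Mimno(2018)]{antoniak} M. Antoniak and D. Mimno. Evaluating the stability of embedding-based word similarities. \emph{TACL}, 6, 2018.
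\bibitem[Carmon et~al.(2019)]{carmon} Y. Carmon, J. Duchi, A. Sidford, and K. Tian. A rank-1 sketch for matrix multiplicative weights. \emph{COLT}, 2019.
\bibitem[Charles and Papailiopoulos(2018)]{charles} Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. \emph{ICML}, 2018.
\bibitem[Chen et~al.(2023)]{chen} H. Chen, X. Chen, M. Elmasri, and Q. Sun. Gradient descent in matrix factorization: Understanding large initialization. arXiv:2305.19206, 2023.
\bibitem[Davis and Kahan(1970)]{dk} C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7, 1970.
\bibitem[Drineas and Ipsen(2018)]{drineas} P. Drineas and I. Ipsen. Low-rank matrix approximations do not need a singular value gap. arXiv:1801.00670, 2018.
\bibitem[Du et~al.(2018)]{du} S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. \emph{NeurIPS}, 2018.
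\bibitem[Elkabetz and Cohen(2021)]{elkabetz} O. Elkabetz and N. Cohen. Continuous vs.\ discrete optimization of deep neural networks. \emph{NeurIPS}, 2021.
\bibitem[Hardt and Price(2014)]{hardtprice} M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. \emph{NIPS}, 2014.
\bibitem[Hardt et~al.(2016)]{hrs} M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem[Kane(2011)]{kane} D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Computational Complexity}, 20, 2011.
\bibitem[Karkada et~al.(2025)]{karkada} D. Karkada, J. Simon, Y. Bahri, and M. DeWeese. Closed-form training dynamics reveal learned features and linear structure in Word2Vec-like models. arXiv:2502.09863, 2025.
\bibitem[Leszczynski et~al.(2020)]{lesz} M. Leszczynski, A. May, J. Zhang, S. Wu, C. Aberger, and C. R\'e. Understanding the downstream instability of word embeddings. \emph{MLSys}, 2020.
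\bibitem[Levinson(1948)]{levinson} N. Levinson. The asymptotic nature of solutions of linear systems of differential equations. \emph{Duke Math. J.}, 15, 1948.
\bibitem[Li et~al.(2021)]{li} Z. Li, Y. Luo, and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. \emph{ICLR}, 2021.
\bibitem[Mikolov et~al.(2013)]{mikolov} T. Mikolov, I. Sutskever, K. Chen, G. Corrado, and J. Dean. Distributed representations of words and phrases and their compositionality. \emph{NIPS}, 2013.
\bibitem[Mohammadi et~al.(2024)]{mohammadi} H. Mohammadi, M. Tinati, S. Tu, M. Soltanolkotabi, and M. Jovanovi\'c. Stability properties of gradient flow dynamics for the symmetric low-rank matrix factorization problem. arXiv:2411.15972, 2024.
\bibitem[Pennington et~al.(2014)]{glove} J. Pennington, R. Socher, and C. Manning. GloVe: Global vectors for word representation. \emph{EMNLP}, 2014.
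\bibitem[Richards and Kuzborskij(2021)]{richards} D. Richards and I. Kuzborskij. Stability and generalisation of gradient descent for shallow neural networks without the neural tangent kernel. \emph{NeurIPS}, 2021.
\bibitem[Sankar et~al.(2006)]{sst} A. Sankar, D. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 28, 2006.
\bibitem[Santal\'o(1976)]{santalo} L. Santal\'o. \emph{Integral Geometry and Geometric Probability}. Addison-Wesley, 1976.
\bibitem[Srebro and Jaakkola(2003)]{srebro} N. Srebro and T. Jaakkola. Weighted low-rank approximations. \emph{ICML}, 2003.
\bibitem[St\"oger and Soltanolkotabi(2021)]{stoger} D. St\"oger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. \emph{NeurIPS}, 2021.
\bibitem[Wind(2023)]{wind} J. S. Wind. Implicit regularization makes overparameterized asymmetric matrix sensing robust to perturbations. arXiv:2309.01796, 2023.
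\bibitem[Woodruff and Zhou(2026)]{woodruff} D. Woodruff and S. Zhou. Consistent low-rank approximation. arXiv:2603.02148, 2026.
\bibitem[Yan et~al.(1994)]{yan} W.-Y. Yan, U. Helmke, and J. B. Moore. Global analysis of Oja's flow for neural networks. \emph{IEEE Trans. Neural Networks}, 5, 1994.
\bibitem[Yin(2018)]{yin} Z. Yin. Understand functionality and dimensionality of vector embeddings: the distributional hypothesis, the pairwise inner product loss and its bias-variance trade-off. arXiv:1803.00502, 2018.
\bibitem[Yin and Shen(2018)]{yinshen} Z. Yin and Y. Shen. On the dimensionality of word embedding. \emph{NeurIPS}, 2018.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:mean}}

We use two standard facts. First, let $Y(u)$ be a smooth path of $N\times k$ matrices of rank $k$, and let $\Pi$ project onto the column space of $Y$. With $Y^+=(Y^TY)^{-1}Y^T$, call $\|(I-\Pi)Y'Y^+\|$ the \emph{speed} of the path. It equals $\|\Pi'\|/\sqrt2$. It also equals the speed of the normalized Pl\"ucker vector, that is, the vector of $k\times k$ minors of $Y$ scaled to unit length. Second, Crofton's formula \citep{santalo} says that the length of a curve on a unit sphere is $\pi$ times its mean number of intersections with a uniformly random hyperplane through the origin.

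Let $1\le k<N$, let $G$ be an $N\times k$ standard Gaussian matrix with rows $g_i$ and column space $\mathcal V$, and let $D=\diag(d_i)$ be positive. Let $\Pi$ project onto $D\mathcal V$, and put
\[
L=(I-\Pi)D,\qquad R=D^{-1}\Pi .
\]
The path $D(I+u\Gamma)G$ has speed $\|L\Gamma R\|$ at $u=0$. We claim that for every $\Gamma$,
\begin{equation}\label{eq:key}
\EE\|L\Gamma R\|\le\sqrt{1+36\pi}\,\|\Gamma\| .
\end{equation}

\paragraph{Step 1: duality and padding.}
We have $(D\mathcal V)^\perp=D^{-1}\mathcal V^\perp$. So replacing $(D,\mathcal V)$ by $(D^{-1},\mathcal V^\perp)$ replaces $(L,R)$ by $(R^T,L^T)$, and \eqref{eq:key} for $(N,k)$ is equivalent to \eqref{eq:key} for $(N,N-k)$. Also, the case $(N+1,k)$ implies the case $(N,k)$: use $\Gamma\oplus0$, let $d_{N+1}\to0$ and apply Fatou's lemma. Together these show that $(N+2,k+1)$ implies $(N,k)$. We may therefore assume $k\ge2$ and $N-k\ge2$.

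Let $G_*$ be an $N\times(N-k)$ standard Gaussian matrix with column space $\mathcal V^\perp$, conditionally independent of $G$ given $\mathcal V$. Define
\[
S=G^TD^2G,\qquad\alpha=\tr S^{-1},\qquad\alpha_*=\tr\big[(G_*^TD^{-2}G_*)^{-1}\big],
\]
\[
\ell_i=|Le_i|^2=d_i^2(1-\Pi_{ii}),\qquad r_j=|R^Te_j|^2=\Pi_{jj}/d_j^2=g_j^TS^{-1}g_j .
\]
Duality exchanges $\ell_i$ with $r_i$, and $\alpha$ with $\alpha_*$.

\paragraph{Step 2: $\EE\sqrt{\alpha\alpha_*}\le\pi$.}
Given $\mathcal V$, pick independent uniform unit vectors $v\in\mathcal V$ and $z\in\mathcal V^\perp$. Rotation by $\theta$ in the plane of $v$ and $z$ preserves the law of $(\mathcal V,v,z)$. Under this rotation, the Pl\"ucker vector of $D\mathcal V$ has the form $\omega_1\cos\theta+\omega_2\sin\theta$. Its normalization goes once around a great circle, so its mean speed is $1$. Since $Lv=0$, the speed at $\theta=0$ is $|Lz|\,|R^Tv|$. Hence $\EE\,|Lz|\,|R^Tv|=1$.

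For a standard Gaussian vector $g$ and any matrix $A$, Jensen's inequality in singular coordinates gives $\EE|Ag|\ge\sqrt{2/\pi}\,\|A\|$. The matrix $L$ vanishes on $\mathcal V$, and $R^T$ vanishes on $\mathcal V^\perp$. Therefore
\[
\EE_z|Lz|\ge\sqrt{\tfrac2\pi}\frac{\|L\|}{\sqrt{N-k}},\qquad
\EE_v|R^Tv|\ge\sqrt{\tfrac2\pi}\frac{\|R\|}{\sqrt k},\qquad
\EE\|L\|\|R\|\le\frac\pi2\sqrt{k(N-k)} .
\]

In the polar decomposition $G=Q(G^TG)^{1/2}$ the two factors are independent, and $\EE(G^TG)^{-1}=I/(N-k-1)$. So
\[
\EE[\alpha\mid\mathcal V]=\frac{\tr[(Q^TD^2Q)^{-1}]}{N-k-1}=\frac{\|R\|^2}{N-k-1},
\qquad\text{and dually}\qquad
\EE[\alpha_*\mid\mathcal V]=\frac{\|L\|^2}{k-1}.
\]
By conditional Cauchy--Schwarz,
\[
\EE\sqrt{\alpha\alpha_*}\le\frac\pi2\sqrt{\frac{k(N-k)}{(k-1)(N-k-1)}}\le\pi .
\]

\paragraph{Step 3: $\EE[\ell_ir_j/\sqrt{\alpha\alpha_*}]\le18$ for $i\ne j$.}
Condition on all rows except $g_i$ and $g_j$. Let $S_0=\sum_{m\ne i,j}d_m^2g_mg_m^T$, which is almost surely invertible, with eigenvalues $\mu_1\le\dots\le\mu_k$. The matrix $S-S_0$ is positive semidefinite of rank at most two. So $S^{-1}\preceq S_0^{-1}$, and interlacing gives $\alpha\ge\sum_{m\ge3}\mu_m^{-1}$.

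For $g\in\R^k$, let $\bar g$ be its projection onto the first two eigenvectors of $S_0$, and let $\hat g=g-\bar g$. Then
\[
\frac{g^TS^{-1}g}\alpha\le\frac{2\bar g^TS^{-1}\bar g+2\hat g^TS^{-1}\hat g}{\alpha}
\le f(g):=2|\bar g|^2+\frac{2\,\hat g^TS_0^{-1}\hat g}{\sum_{m\ge3}\mu_m^{-1}},
\]
where the last term is omitted if $k=2$. The positive semidefinite form $f$ depends only on $S_0$ and has trace at most $6$. Thus $r_j/\alpha\le F:=f(g_i)+f(g_j)$, and $\EE F\le12$.

Now rotate the pair of rows $(g_i,g_j)$ by an angle $\theta$. This preserves the law of $G$ and the value of $F$. Minors of $DG$ that use both rows, or neither, are unchanged. The other minors are linear in $(\cos\theta,\sin\theta)$. So the Pl\"ucker vector is $\omega_0+\omega_1\cos\theta+\omega_2\sin\theta$, and it meets almost every hyperplane at most twice. By Crofton's formula, its normalization has mean speed at most $1$ over $\theta$.

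Put $x_{ij}=\sqrt{\ell_ir_j}$. The speed is $\|L(e_ie_j^T-e_je_i^T)R\|\ge|x_{ij}-x_{ji}|$. Since $\ell_ir_i=\Pi_{ii}(1-\Pi_{ii})\le1/4$, we have $x_{ij}x_{ji}\le1/4$, so one of $x_{ij},x_{ji}$ is at most $1/2$. Hence $x_{ij}$ is at most the speed plus $1/2$, and its mean over $\theta$ is at most $3/2$. It follows that
\[
\EE[x_{ij}\,r_j/\alpha]\le\EE[x_{ij}F]\le18 .
\]
By duality $\EE[x_{ij}\,\ell_i/\alpha_*]\le18$. The claim of this step follows from
\[
\frac{\ell_ir_j}{\sqrt{\alpha\alpha_*}}\le\frac{x_{ij}}2\Big(\frac{r_j}\alpha+\frac{\ell_i}{\alpha_*}\Big).
\]

\paragraph{Step 4: proof of \eqref{eq:key}.}
Split $\Gamma=\Gamma_d+\Gamma_o$ into its diagonal and off-diagonal parts. Then $\|L\Gamma_dR\|=\|(I-\Pi)\Gamma_d\Pi\|\le\|\Gamma_d\|$.

Let $J$ be a diagonal matrix of independent random signs. Since $JG$ has the law of $G$ and $J$ commutes with $D$, the variables $\|L\Gamma_oR\|$ and $\|LJ\Gamma_oJR\|$ have the same law. Moreover
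\[
\EE_J\|LJ\Gamma_oJR\|^2=\sum_{i<j}\|L(\Gamma_{ij}e_ie_j^T+\Gamma_{ji}e_je_i^T)R\|^2\le2\sum_{i\ne j}\Gamma_{ij}^2\ell_ir_j .
\]
By Cauchy--Schwarz and Steps 2 and 3,
\[
(\EE\|L\Gamma_oR\|)^2\le\EE\sqrt{\alpha\alpha_*}\cdot2\sum_{i\ne j}\Gamma_{ij}^2\,\EE\frac{\ell_ir_j}{\sqrt{\alpha\alpha_*}}\le36\pi\|\Gamma_o\|^2 .
\]
Adding the two parts gives \eqref{eq:key}.

\paragraph{Step 5: conclusion.}
By the SVD and the rotation invariance of $G$, the speed bound \eqref{eq:key} holds for every invertible $D$. At time $u$ on the path $D(I+u\Gamma)G$, apply it with $D(I+u\Gamma)$ in place of $D$ and $(I+u\Gamma)^{-1}\Gamma$ in place of $\Gamma$. Integrate over $u\in[0,1]$ and use $\sqrt{2(1+36\pi)}<16$. The projections onto the column spaces of $DG$ and $D(I+\Gamma)G$ are then at expected distance at most $16\|\Gamma\|/(1-\|\Gamma\|)$.

Now let $D$, $\Gamma$ and $G$ be as in the lemma. Apply this bound to $D\oplus m^{-1/2}I_m$ and $\Gamma\oplus0$, appending an independent $m\times k$ Gaussian block $G_+$ to $G$. As $m\to\infty$, $G_+^TG_+/m\to I$ almost surely. So the upper left $n\times n$ blocks of the two projections converge to $P(DG)$ and $P(D(I+\Gamma)G)$. Fatou's lemma finishes the proof. \qed

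\subsection{Proof of Lemma \ref{lem:worst}}

Let $\Theta=G_1^{-1}(\Gamma G)_1$, where the subscript denotes the top $k$ rows. Then $\|\Theta\|_2\le\chi\|\Gamma\|_2\le1/8$. Define
\[
\Gamma_\downarrow=(\Gamma G-G\Theta)(I+\Theta)^{-1}\begin{pmatrix}G_1^{-1}&0\end{pmatrix}.
\]
We have $(I+\Gamma)G=(I+\Gamma_\downarrow)G(I+\Theta)$ and $\|\Gamma_\downarrow\|_2\le4\chi^2\|\Gamma\|_2$. The matrix $\Gamma_\downarrow$ is supported on the last $n-k$ rows and the first $k$ columns. Since the $d_i$ decrease, $\|D\Gamma_\downarrow D^{-1}\|_2\le\|\Gamma_\downarrow\|_2$. Now
\[
\begin{pmatrix}D(I+\Gamma)G\\ I\end{pmatrix}
=\begin{pmatrix}I+D\Gamma_\downarrow D^{-1}&0\\0&(I+\Theta)^{-1}\end{pmatrix}
\begin{pmatrix}DG\\ I\end{pmatrix}(I+\Theta).
\]
The last factor does not change the column space. The first factor is within $\zeta=4\chi^2\|\Gamma\|_2\le1/2$ of the identity. So the projections $\Pi,\tilde\Pi$ onto the two $k$-dimensional column spaces satisfy $\|\Pi-\tilde\Pi\|_2=\|(I-\tilde\Pi)\Pi\|_2\le\zeta$. Taking upper left blocks proves the lemma. \qed

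\subsection{Proof of Lemma \ref{lem:reduce}}

Let $S=\{3,\dots,k+1\}$, and let $O$ be the set of all other tokens. Write $E_S$ and $E_O$ for the corresponding rows of $E$, and put
\[
R=W\circ(M-X),\qquad\Sigma=E_SE_S^T,\qquad Z=E_OE_S^T .
\]
While $\Sigma$ is invertible, let $z(t)\in\R^k$ be a smooth unit vector with $E_Sz=0$. Put $a=E_Oz$ and $x=(a_1,a_2)^T$.

Almost surely $G_S$ has full row rank and $x(0)$ is not orthogonal to $(\cos\phi_*,\sin\phi_*)$. Restrict to a compact set of such seeds with probability at least $0.95$. With the right sign of $z(0)$, this gives the stated initial conditions.

The cubic terms of \eqref{eq:flow} contribute $-2\sum_jw_{ij}X_{ij}^2\le0$ to $(|v_i|^2)'$. Hence
\begin{equation}\label{eq:growth}
\|E_O\|\le C\sigma e^{5t/4},\qquad\|E_S\|\le C\sigma e^{ht},\qquad|v_i|\le C\sigma\quad(i>k+1).
\end{equation}
We first show that, for a large enough $h\ge3$, the matrix $\Sigma$ stays invertible and
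\begin{equation}\label{eq:decouple}
\|Z\|^2\|\Sigma^{-1}\|_2=O(\sigma)\qquad\text{for all }t\ge0 .
\end{equation}
For $k=1$ the set $S$ is empty and there is nothing to show.

\paragraph{Leaving the origin.}
Define $t_0$ by $\sigma e^{ht_0}=\theta$, for a small constant $\theta$. For $i\in S$ we have $v_i'=hv_i-(\sum_jw_{ij}v_jv_j^T)v_i$. By \eqref{eq:growth}, $E_S(t)=\sigma e^{ht}(G_S+O(\theta^2))$ on $[0,t_0]$. Fix $\theta$ so small that, on this interval, $G_S+O(\theta^2)$ has singular values bounded away from zero and $|v_i|^2\le h/w_{ii}$ for $i\in S$.

\paragraph{Fitting the tokens in $S$.}
Consider the auxiliary run that starts at time $t_0$ from $E_S(t_0)$ and $E_O=0$. It keeps $E_O=0$. It also keeps $|v_i|^2\le h/w_{ii}$ for $i\in S$, since $(|v_i|^2)'\le2(h-w_{ii}|v_i|^2)|v_i|^2$. So along this run
\[
(\log\det\Sigma)'=2\tr R_{SS}=2\sum_{i\in S}(h-w_{ii}|v_i|^2)\ge0 ,
\]
and $\Sigma$ stays bounded and uniformly positive definite. The $S\times S$ part of the loss then satisfies $\mathcal L_S'=-\|R_{SS}E_S\|^2\le-c\mathcal L_S$. Thus $\mathcal L_S\le1$ at a time $t_1=t_0+C$.

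In the true run, \eqref{eq:growth} gives $\|E_O\|\le C\sigma^{1-5/(4h)}\le C\sqrt\sigma$ on $[0,t_1]$. By continuous dependence on initial data, the true and auxiliary runs are $O(\sqrt\sigma)$ apart on $[t_0,t_1]$. So $\Sigma$ has bounded condition number on $[0,t_1]$. Since $\|Z\|^2\le\|E_O\|^2\|\Sigma\|_2$, this proves \eqref{eq:decouple} up to $t_1$. For small $\sigma$ it also gives $\mathcal L(E(t_1))\le2+\frac14\sum_{i,j\le2}w_{ij}M_{ij}^2$, a bound that does not involve $h$.

\paragraph{Later times.}
The loss decreases. So for $t\ge t_1$, the norms of $R$, $X_{OO}$ and $\Sigma-M_{SS}$ are at most a constant $C_0$ that depends only on $n$ and $W$. From $X'=RX+XR$ we get
\[
Z'=R_{OO}Z+R_{OS}\Sigma+X_{OO}R_{OS}+ZR_{SS},\qquad R_{OS}=-W_{OS}\circ Z .
\]
Since $M_{SS}=\diag(h/w_{ii})$, it follows that
\[
\tfrac12(\|Z\|^2)'\le\Big(-h\,\frac{\min w_{ij}}{\max w_{ij}}+C_0'\Big)\|Z\|^2,
\]
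with $C_0'$ also independent of $h$. Fix $h$ so large that the bracket is negative and $h/\max w_{ij}\ge C_0+1$. Then $\Sigma\succeq I$ and $\|Z(t)\|\le\|Z(t_1)\|=O(\sqrt\sigma)$ for all $t\ge t_1$. This proves \eqref{eq:decouple}.

\paragraph{The planar equation.}
We have $E_O=az^T+Z\Sigma^{-1}E_S$. So $X_{OO}=aa^T+Z\Sigma^{-1}Z^T=aa^T+O(\sigma)$. Differentiating $E_Sz=0$ gives $E_Sz'=-R_{SO}a$, and $z^Tz'=0$. Hence
\[
a'=\big(R_{OO}-Z\Sigma^{-1}R_{SO}\big)a=\big((A_{b,\psi}\oplus0)-W_{OO}\circ aa^T+O(\sigma)\big)a .
\]
By \eqref{eq:growth}, the coordinates of $a$ other than $x$ are $O(\sigma)$. With $Q(x)=\sum_{i,j\le2}w_{ij}x_i^2x_j^2$ we get
\[
x'=A_{b,\psi}x-\tfrac14\nabla Q(x)+O(\sigma|x|+\sigma^2).
\]
Since $A_{b,\psi}\succeq\frac34I$, we have $|x|'>0$ whenever $|x|=|x(0)|$. So $|x|\ge c\sigma$ at all times, and the error term is $O(\sigma|x|)$. In polar coordinates $Q=\rho^2q(\phi)$ and $x^TA_{b,\psi}x=\rho(1+b\cos2(\phi-\psi))$. This gives \eqref{eq:rho} and \eqref{eq:phi}. \qed

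\subsection{Proof of Theorem \ref{thm:sgd}}

For tied vectors let $\bar A=A$ for every matrix $A$. For separate vectors let $\bar A=\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$. We show that each run satisfies
\begin{equation}\label{eq:track}
\|E_mE_m^T-X_t(\bar M,\sigma G)\|\le\delta/4
\end{equation}
with probability at least $1-\delta/2$. The theorem then follows from part 1 of Theorem \ref{thm:forward} and Markov's inequality, since $15+30t\le45t$. For separate vectors we lose one factor $\sqrt2$ in passing from $M$ to $\bar M$. We lose another because $Y$ is twice an off-diagonal block of $E_mE_m^T$.

Put $p=nt\nu/\delta\ge2$. Write $x\lesssim y$ if $x\le p^{C'}y$ for a universal constant $C'$ that does not depend on the constant $C$ of the theorem. We choose $C$ last.

\paragraph{The good event.}
Let $S_j=\eta\sum_{i<j}\bar\Xi_i\,\mathbf 1\{\|E_i\|_2\le2\}$. This is a martingale with $\EE\|S_m\|^2\le50\nu^2\eta t$. Let $G_1$ be the top $k\times k$ block of $G$ in an ordered eigenbasis of $\bar M$. It satisfies $\Pr(\|G_1^{-1}\|_2\ge x)\le2.35\sqrt k/x$ \citep{sst}. Together with the inequalities of Doob and Markov, this shows that with probability at least $1-\delta/2$,
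\[
\max_j\|S_j\|\lesssim\sqrt\eta,\qquad\|G\|\lesssim1,\qquad\|G_1^{-1}\|_2\lesssim1 .
\]
In particular $\chi\lesssim1$. We work on this event.

We prove by induction that $\|E_j\|_2\le2$. For separate vectors we also prove that $E_j$ has rank $k$ and $\|E_j^+\|_2\le p^{C_1}/\sigma$, where $C_1$ is a universal constant fixed below. Both statements hold for $j=0$. Assume them for all $j\le l$, where $l<m$.

\paragraph{A common form for the updates.}
For $j\le l$ we claim that
\[
E_{j+1}=\big(I+\eta(\bar M-E_jE_j^T+\bar\Xi_j+N_j)\big)E_j,\qquad\|N_j\|\lesssim\sigma .
\]
For tied vectors, $N_j=0$. For separate vectors we use the approximate conservation of the imbalance \citep{du}. Let $J=I_n\oplus(-I_n)$ and $H_j=E_j^TJE_j$. The update is $E_{j+1}=(I+\eta\bar R_j)E_j$, and $\bar R_j$ anticommutes with $J$. So
\[
H_{j+1}=H_j+\eta^2E_j^T\bar R_jJ\bar R_jE_j,\qquad\text{which gives}\qquad\|H_j\|\lesssim\sigma^2+\eta\lesssim\sigma^2 .
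\]
Moreover $\bar R_j=\bar M-E_jE_j^T+\bar\Xi_j+JE_jE_j^TJ$ and $JE_jE_j^TJE_j=JE_jH_j$. The claim therefore holds with $N_j=JE_jH_jE_j^+$.

\paragraph{Averaging the noise.}
Let $F_j=(I+S_j)^{-1}E_j$. For $j\le l$ we have $S_{j+1}=S_j+\eta\bar\Xi_j$, and hence $F_{j+1}=(I+\eta A_j)F_j$ with
\[
A_j=(I+S_{j+1})^{-1}\big[(\bar M-E_jE_j^T+N_j)(I+S_j)+\bar\Xi_jS_j\big].
\]
Thus $\|A_j-(\bar M-F_jF_j^T)\|\lesssim\sqrt\eta+\sigma$. The interpolation $\tilde E(j\eta+u)=(I+uA_j)F_j$, for $0\le u\le\eta$, satisfies $\tilde E'=A_j(I+uA_j)^{-1}\tilde E$. So it solves \eqref{eq:perturbed} with input $\bar M$ up to time $s=(l+1)\eta$, with total error $\varepsilon\lesssim\sqrt\eta+\sigma$. For $C$ large, $\varepsilon\le1/(10\chi^2)$.

\paragraph{Closing the induction.}
Theorem \ref{thm:backward} compares $\tilde E$ with the exact run $E^\circ$ that starts from $F=(I+\Gamma)\sigma G$. For $C$ large, $\|F\|_2\le1$. The exact run satisfies
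\[
(E^{\circ T}E^\circ)'\preceq2E^{\circ T}E^\circ-2(E^{\circ T}E^\circ)^2,
\]
so $\|X_s^\circ\|_2\le1$. Hence $\|F_{l+1}\|_2^2\le1.7$ and $\|E_{l+1}\|_2\le2$.

For separate vectors, $\lambda_k(\bar M)\ge0$ because $k\le n$. Since $\chi\|\Gamma\|_2\le1/2$, the top $k\times k$ block of $F$ has singular values at least $\tau:=\sigma/(2\|G_1^{-1}\|_2)$. So $F^Te^{2s\bar M}F\succeq\tau^2I$. Using $K_s\preceq2s(I+e^{2s\bar M})$, we get
\[
I+F^TK_sF\preceq\Big(2s+\frac{1+2s}{\tau^2}\Big)F^Te^{2s\bar M}F .
\]
By \eqref{eq:riccati}, $1/\lambda_k(X_s^\circ)\le2t+(1+2t)/\tau^2$. The eigenvalue bound of Theorem \ref{thm:backward} now gives $\|E_{l+1}^+\|_2\le p^{C_1}/\sigma$. The exponent $C_1$ here depends only on the bounds that define the good event, so it can be fixed before the induction.

Finally take $l=m-1$. Part 2 of Theorem \ref{thm:forward} and the identity $E_m=(I+S_m)F_m$ give
\[
\|E_mE_m^T-X_t(\bar M,\sigma G)\|\lesssim\sqrt\eta+\sigma .
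\]
For $C$ large this is at most $\delta/4$, which proves \eqref{eq:track}. \qed

\end{document}
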